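\documentclass{llncs}

\usepackage{amssymb}
\usepackage{amsmath}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ex}{\mathrm{ex}}

\begin{document}
\pagestyle{headings}
\mainmatter

\title{Locking out a persistent player: strategic contention and Tur\'an's hypergraph problem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
A player on a multiple access channel is \emph{persistent} if she transmits in every slot. Christodoulou, Gairing, Nikoletseas, Raptopoulos and Spirakis gave a 3-player protocol under which obedient players have expected latency at most 2759, while a persistent deviator has infinite expected latency. Their deviator still succeeds with probability 1. We show that she can be blocked forever, and we determine how likely this can be made.

For a known number $n\ge3$ of players, consider the anonymous acknowledgment-based protocols under which, if everybody obeys, everybody succeeds almost surely. We prove that the supremum of the probability that a persistent deviator never succeeds equals the Tur\'an density of the complete $(n-1)$-uniform hypergraph on $n$ vertices. This \emph{lockout probability} is thus $1/2$ for three players, where it is attained with one bit of memory and expected latency $22/3$. For four players, finding it is Tur\'an's tetrahedron problem. In general it is $1-\Theta(1/n)$.

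We also bound the cost of lockout for large $n$. For $\varepsilon_n\to0$, lockout probability $1-\varepsilon_n$ is compatible with finishing in linear time with high probability if and only if $\varepsilon_n\ln n\to\infty$. If instead the expected latency must be at most a given polynomial $L(n)\ge4000n$, the best lockout probability is $n^{-\Theta(1)}$. A constant lockout probability requires expected latency $e^{\Omega(\sqrt n)}$.
\end{abstract}

\section{Introduction}

In \emph{contention resolution}, $n$ users share a channel and each has one packet to send. Time is slotted, and a packet gets through only in a slot in which nobody else transmits. There is no coordinator, so the users rely on a randomized protocol that keeps most of them quiet most of the time. We consider \emph{acknowledgment-based} protocols, in which a user learns nothing except the outcome of her own attempts.

A selfish user has an obvious way to exploit such a protocol. She can be \emph{persistent}, that is, transmit in every slot until she succeeds. Fiat, Mansour and Nadav~\cite{FMN07} modeled the users as players who minimize their expected latency, and designed an efficient equilibrium for a channel with richer feedback. For acknowledgments alone, Christodoulou, Gairing, Nikoletseas, Raptopoulos and Spirakis~\cite{CGNRS16} showed that finite expected latency and equilibrium are incompatible for \emph{age-based} protocols, whose transmission probabilities depend only on the time.

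In~\cite{CGNRS17} the same authors asked how powerful a protocol has to be to defeat persistence. They constructed an age-based protocol for three players whose expected latency is at most 2759. Against it, a player who is persistent, or becomes so after a deadline, has infinite expected latency. The protocol offers opportunities to succeed at exponentially growing intervals. A persistent player almost surely takes one of them, and her expected latency is infinite only because a series diverges.

The strongest possible penalty is that the deviator \emph{never} succeeds. At first this looks incompatible with a working protocol. A pending player has seen nothing but her own collisions, so she acts in the same way whether or not a deviator is present. Players who are prepared to jam a deviator forever must therefore be prevented, by the design of the protocol alone, from jamming each other forever.

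\subsection{Our Contribution}

All protocols in this paper are anonymous and acknowledgment-based, and may depend on $n$. A protocol is \emph{terminating} if, when all players use it, they all succeed with probability 1. Its \emph{lockout probability} is the probability that a persistent player never succeeds against $n-1$ players who use it. We ask how large the lockout probability of a terminating protocol can be. For age-based protocols it is always 0 (Proposition~\ref{prop:age}).

Consider, however, the following \emph{parity protocol} for three players. Each player privately picks ``odd'' or ``even'' with a fair coin. She transmits with probability 1 in the slots of her parity and with probability $1/3$ in the others. Two players with different parities block a persistent player forever. Yet among three obedient players, some parity is picked at most once, and its slots resolve the contention.

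This protocol is optimal because of Mantel's theorem on triangle-free graphs, and the connection extends to every $n$. Let $K_n^{(n-1)}$ be the complete $(n-1)$-uniform hypergraph on $n$ vertices. Let $\ex_n(v)$ be the largest number of edges in an $(n-1)$-uniform hypergraph on $v$ vertices with no copy of $K_n^{(n-1)}$. The \emph{Tur\'an density} of $K_n^{(n-1)}$ is
\[
\pi_n=\lim_{v\to\infty}\ex_n(v)\Big/\binom{v}{n-1};
\]
the limit exists by~\cite{KNS64}. Our main result is as follows.

\begin{theorem}\label{thm:turan}
For every $n\ge3$, the supremum of the lockout probabilities of terminating $n$-player protocols is $\pi_n$. It is approached by finite-state protocols whose finishing time has an exponential tail, and against which every deadline protocol has a positive probability of never succeeding. For $n=3$ it is attained by the parity protocol, whose expected latency is $22/3$.
\end{theorem}

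Here $\pi_3=1/2$~\cite{Mantel}. Determining $\pi_4$ is Tur\'an's tetrahedron problem, and $5/9\le\pi_4<0.5578$~\cite{Turan,JPILY26}. In general, by results of Pikhurko~\cite{Pik} and de Caen~\cite{dC83} respectively,
\begin{equation}\label{eq:pi}
1-\frac{6.239}{n}\ \le\ \pi_n\ \le\ 1-\frac1{n-1}.
\end{equation}
So persistence can be punished more reliably as the number of players grows.

The protocols of Theorem~\ref{thm:turan} are slow for large $n$. The next two theorems show that this is unavoidable. The first determines the trade-off between lockout and the tail of the finishing time, up to constant factors in the exponent.

\begin{theorem}\label{thm:tail}
Let $n$ be sufficiently large, let $T$ be an integer with $4000n\le T\le e^{\sqrt n/6}$, and let $14/n\le\varepsilon\le1/1001$. Let $\delta$ be the infimum, over terminating protocols with lockout probability at least $1-\varepsilon$, of the probability that $n$ obedient players have not all succeeded by time $T$. Then
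\[
\tfrac1{10}\,T^{-170\varepsilon}\ \le\ \delta\ \le\ 2\,T^{-\varepsilon/48}.
\]
\end{theorem}

In~\cite{CGNRS16} a family of protocols is called \emph{efficient} if all players succeed in time $O(n)$ with probability tending to 1. Let $\varepsilon_n\to0$. Taking $T=\Theta(n)$ in Theorem~\ref{thm:tail} shows that efficient terminating protocols with lockout probability at least $1-\varepsilon_n$ exist if and only if $\varepsilon_n\ln n\to\infty$. A bound on the \emph{expected} latency is far more restrictive.

\begin{theorem}\label{thm:mean}
There are absolute constants $c,C>0$ such that the following holds for sufficiently large $n$ and $4000n\le L\le2^n$. The supremum $\rho^*$ of the lockout probabilities of protocols with expected latency at most $L$ satisfies
\[
\Big(\frac{\ln L}{n}\Big)^{C}\ \le\ \rho^*\ \le\ \Big(\frac{24\ln L}{\sqrt n}\Big)^{c}.
\]
\end{theorem}

Thus $\rho^*=n^{-\Theta(1)}$ for polynomial $L\ge4000n$, and a constant lockout probability needs expected latency $e^{\Omega(\sqrt n)}$. Expected latency $O(n^22^n)$ suffices for lockout probability $1/10$ (Lemma~\ref{lem:linear}). We leave the gap between these two bounds open, and we have not optimized the constants.

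As in~\cite{CGNRS17}, the deviations considered are persistent and deadline protocols, and we do not claim that our protocols are equilibria. They are also not age-based, because each player makes private random choices that she remembers. The question in~\cite{CGNRS17} about age-based protocols with finite memory is therefore a separate one.

\subsection{Other Related Work}

The closest works are~\cite{CGNRS17} and~\cite{CGNRS16}. The latter also gives a 2-player equilibrium with finite expected latency, and an efficient equilibrium for more players that adapts the deadline mechanism of~\cite{FMN07} and has infinite expected latency. Strategic contention has further been studied with transmission costs~\cite{CLP14}, with several channels~\cite{CMS18}, and with an adversarially chosen set of players~\cite{CCKK23}. Phan, Park and van der Schaar~\cite{PPS10} design deviation-proof protocols for a repeated game with long-run average payoffs. We know of no earlier study of the lockout probability, or of its connection to Tur\'an densities.

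The history of bounds on $\pi_n$ is surveyed in~\cite{Pik}, and the construction given there has since been improved in~\cite{GKPW26}. We prove no new bound on $\pi_n$.

Several of our ingredients are standard. Periodic transmission patterns appear in the work of Massey and Mathys~\cite{MM85}, where each user is assigned her own. The sampling argument in Theorem~\ref{thm:turan} is the usual averaging argument of extremal hypergraph theory~\cite{KNS64,ES83}. Bases of vector spaces over finite fields are a known source of dense hypergraphs in Tur\'an-type problems (see e.g.~\cite{EIL24}). Our fast protocols combine a random analogue of the tribes function of Ben-Or and Linial~\cite{BL85} with the familiar method of reducing the number of pending players geometrically (see e.g.~\cite{GT92,CGNRS16}).

\section{Model}

\noindent\textbf{Game Structure.} We use the model of~\cite{CGNRS16,CGNRS17}. There are $n\ge3$ players, who know $n$, and slots $t\in\mathbb N=\{1,2,\ldots\}$. We write $[T]=\{1,\ldots,T\}$. Every player starts out \emph{pending}, and in each slot a pending player either transmits or is quiet. A player who is the only one to transmit \emph{succeeds} and leaves. In all other slots nobody leaves.

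\medskip
\noindent\textbf{Transmission protocols.} An acknowledgment-based protocol gives a pending player's probability of transmitting as a function of her own past actions. It is \emph{anonymous} if all players use the same function, with independent coins. It is \emph{age-based} if the probability depends only on $t$. A \emph{deadline protocol} transmits with probability 1 in all slots $t\ge t_0$, for some fixed $t_0$. The \emph{persistent} protocol has $t_0=1$.

As in~\cite{CGNRS16}, we may let a player keep tossing her coins after she has left. This produces a random set $A\subseteq\mathbb N$, her \emph{schedule}, consisting of the slots in which she transmits if she is still pending. Conversely, every distribution on subsets of $\mathbb N$ arises from a protocol: transmit at time $t$ with probability $\Pr(t\in A\mid A\cap[t-1])$. So an anonymous protocol is just a distribution of schedules, and $A_1,A_2,\ldots$ will denote independent samples from it.

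A family of sets \emph{covers} $U$ if each element of $U$ lies in at least one of them. It \emph{double-covers} $U$ if each element lies in at least two. If $A_1,\ldots,A_n$ double-cover $[T]$, then no obedient player succeeds by time $T$.

\medskip
\noindent\textbf{Individual utility.} The \emph{latency} of a player is the slot in which she succeeds, or $\infty$ if there is none. When all players use a protocol $f$, we write $L(f)$ for the expected latency of a fixed player and $F$ for the \emph{finishing time}, which is the largest latency. The protocol is terminating if $F<\infty$ almost surely. For every $T$,
\begin{equation}\label{eq:markov}
\E[F]\ \ge\ L(f)\ \ge\ T\cdot\Pr(A_1,\ldots,A_n\text{ double-cover }[T]).
\end{equation}

\noindent\textbf{Lockout.} Suppose that one player, Alice, is persistent and the others use $f$. Nobody can leave before she does, so her latency is the first slot that lies in none of their schedules. The lockout probability of $f$ is therefore
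\[
\rho(f)=\Pr(A_1,\ldots,A_{n-1}\text{ cover }\mathbb N).
\]

We will use Harris's inequality~\cite{Harris}: if finitely many events are increasing in a finite family of independent real random variables, then the probability of their intersection is at least the product of their probabilities.

\section{The optimal lockout probability}

In this section we prove Theorem~\ref{thm:turan}. We first record why it is necessary to go beyond age-based protocols. The proof is in Appendix~\ref{app:age}.

\begin{proposition}\label{prop:age}
A terminating age-based protocol has lockout probability $0$. If it gives a persistent player infinite expected latency, then under obedience all moments of order greater than $n$ of a player's latency are infinite.
\end{proposition}

\subsection{Jamming protocols}

A \emph{jamming scheme} consists of a set $Z$ of $m$ \emph{classes} and a distribution on subsets $J\subseteq Z$, such that no $n$ sets in its support, with repetitions allowed, double-cover $Z$. It defines a \emph{jamming protocol} as follows. The slots are assigned to the classes cyclically. Each player draws a set $J$ at the start. She transmits with probability 1 in the slots whose class is in $J$, and independently with probability $1/n$ in every other slot. She only has to store $J$ and the time modulo $m$, so the protocol is finite-state.

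\begin{lemma}\label{lem:jam}
Consider a jamming scheme with $m$ classes in which $n-1$ independent sets cover $Z$ with probability $r>0$.
\begin{enumerate}
\item[(a)] The finishing time of its protocol has an exponential tail and mean at most $en^2m$. This also holds if only some of the $n$ players are pending at the start.
\item[(b)] The lockout probability is at least $r$.
\item[(c)] A player who unilaterally switches to a deadline protocol has a positive probability of never succeeding.
\end{enumerate}
\end{lemma}

\begin{proof}
Fix the sets of all $n$ players and a class $z$ that lies in at most one of them. Consider a slot of class $z$ in which somebody is pending. If a pending player has $z$ in her set, she succeeds with probability at least $(1-1/n)^{n-1}\ge1/e$. Otherwise any given pending player succeeds with probability at least $1/(en)$. Hence $F/m$ is stochastically dominated by a sum of $n$ independent geometric variables of mean $en$. This gives (a).

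If the sets of $n-1$ players cover $Z$, then their schedules cover $\mathbb N$. This gives (b).

For (c), let Alice have deadline $t_0$. With positive probability, the sets of the other players cover $Z$ and all these players transmit in every slot before $t_0$. Since $n-1\ge2$, nobody then succeeds before $t_0$. From $t_0$ on, Alice and at least one other player transmit in every slot. \qed
\end{proof}

\subsection{The case $n=3$}

The parity protocol is the jamming protocol with two classes in which $J$ is a uniformly random singleton. A player needs a single bit, which tells her whether the current slot has her parity. The bit starts at a random value and flips in every slot.

\begin{lemma}\label{lem:parity}
The parity protocol has lockout probability at least $1/2$ and expected latency $22/3$.
\end{lemma}

\begin{proof}
Two players pick different parities with probability $1/2$, which gives the first claim.

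Now let all three players obey. Exactly one parity is picked by at most one player; call its slots \emph{open}. While all three are pending, success is possible only in open slots. If nobody picked the open parity, an open slot is successful with probability $3\cdot\frac13\cdot(\frac23)^2=\frac49$. If one player picked it, only she can succeed, and she does so with probability $(\frac23)^2=\frac49$.

In both cases the two remaining players have the other parity. They too can succeed only in open slots, each of which is successful with probability $2\cdot\frac13\cdot\frac23=\frac49$. The last player then succeeds in the very next slot.

The first open slot is 1 or 2 with equal probability. So the three successes occur at expected times
\[
\tfrac32+2\big(\tfrac94-1\big)=4,\qquad 4+2\cdot\tfrac94=\tfrac{17}2,\qquad\tfrac{19}2.
\]
These add up to 22, and the players are symmetric. \qed
\end{proof}

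\subsection{The general case}

We now pass from protocols to hypergraphs and back.

\begin{lemma}\label{lem:sample}
For every protocol, every $U\subseteq\mathbb N$ and every $v\ge n$,
\begin{multline*}
\Pr(A_1,\ldots,A_{n-1}\text{ cover }U)\\
\le\ \frac{\ex_n(v)}{\binom v{n-1}}+\binom vn\Pr(A_1,\ldots,A_n\text{ double-cover }U).
\end{multline*}
\end{lemma}

\begin{proof}
Sample $A_1,\ldots,A_v$. Let $\mathcal H$ be the hypergraph on $[v]$ whose edges are the $(n-1)$-sets of indices whose schedules cover $U$. The expected edge density of $\mathcal H$ is the left-hand side.

If $n$ indices span a copy of $K_n^{(n-1)}$, then their schedules still cover $U$ after any one of them is removed, so they double-cover $U$. Hence the last term bounds the probability that $\mathcal H$ contains such a copy. When it contains none, its density is at most $\ex_n(v)/\binom v{n-1}$. \qed
\end{proof}

\begin{lemma}\label{lem:realize}
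For every $v\ge n$ there is a jamming scheme in which $n-1$ independent sets cover all classes with probability at least $(n-1)!\,\ex_n(v)/v^{n-1}$.
\end{lemma}

\begin{proof}
Let $\mathcal H$ be a $K_n^{(n-1)}$-free $(n-1)$-uniform hypergraph on $[v]$ with $\ex_n(v)$ edges. The classes are the sets $S\subseteq[v]$ with $|S|\le n-1$ that are not edges of $\mathcal H$. A player picks a uniformly random vertex $x$ and takes
\[
J_x=\{S\in Z: x\notin S\}.
\]

Take any vertices $x_1,\ldots,x_n$. We claim that $S=\{x_j:j\ne i\}$ is a class for some $i$. If the vertices are distinct, this holds because $\mathcal H$ is $K_n^{(n-1)}$-free. If two of them coincide, let $i$ be a third index; then $|S|\le n-2$. The class $S$ lies in no $J_{x_j}$ with $j\ne i$, so the $n$ sets do not double-cover $Z$. Thus we have a jamming scheme.

If $x_1,\ldots,x_{n-1}$ form an edge, then no class contains all of them, and so their sets cover $Z$. They form an edge with the stated probability. \qed
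\end{proof}

\noindent\emph{Proof of Theorem~\ref{thm:turan}.}
Under a terminating protocol, $A_1,\ldots,A_n$ double-cover $\mathbb N$ with probability 0. Lemma~\ref{lem:sample} with $U=\mathbb N$ and $v\to\infty$ gives $\rho(f)\le\pi_n$. Conversely, the probability bound in Lemma~\ref{lem:realize} tends to $\pi_n$, and by Lemma~\ref{lem:jam} the resulting protocols have all the stated properties. The claim for $n=3$ follows from Lemma~\ref{lem:parity} and $\pi_3=1/2$. \qed

\begin{remark}
The threshold $\pi_n$ also governs long finite delays. Given $\eta>0$, fix $v$ with $\ex_n(v)/\binom v{n-1}\le\pi_n+\eta/2$, and apply Lemma~\ref{lem:sample} with $U=[T]$ together with~\eqref{eq:markov}. We obtain a constant $K=K(n,\eta)$ such that, against any protocol $f$ with $L(f)<\infty$, a persistent player succeeds within $K\cdot L(f)$ slots with probability at least $1-\pi_n-\eta$.
\end{remark}

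\section{Lockout versus latency}

In this section we prove Theorems~\ref{thm:tail} and~\ref{thm:mean}. Both impossibility results come from one lemma, and both constructions from one building block.

\subsection{Lower bounds on latency}

The idea is to turn a cover into a double cover. If $n-1$ schedules are likely to cover the rarely used slots, then so are somewhat fewer, and this leaves some spare players. The cover may rely on certain players who are alone in a slot. We show that the spare players duplicate all of these with a probability that is not too small.

Fix a protocol and a horizon $\tau\in\mathbb N$, and let $p_t=\Pr(t\in A_1)$. For a family $Y$ of schedules let
\[
w(Y)=\min\{p_t:\ t\le\tau,\ t\text{ is not covered by }Y\},
\]
with $\min\emptyset=\infty$. Put $W=w(A_1,\ldots,A_{n-1})$ and, for $u>0$,
\[
R(u)=\Pr(W>u),\qquad G(u)=\E\big[\sqrt{W/u}\;\mathbf 1_{W\le u}\big].
\]
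Note that $R(u)\ge\rho(f)$ and $G(u)\le1-R(u)$.

\begin{lemma}\label{lem:repair}
Let $n\ge100$ and $1/n\le u\le1/\sqrt n$. Write $R=R(u)$ and $G=G(u)$, and assume that $R>0$ and $G\le R/1000$. Then for every $T\le\tau$,
\[
\Pr(A_1,\ldots,A_n\text{ double-cover }[T])\ \ge\ \frac R8\,e^{-28nuG/R}-2Te^{-nu/2}.
\]
\end{lemma}

\begin{proof}
Call a slot $t\le\tau$ \emph{light} if $p_t\le u$. A family covers the light slots exactly when its value of $w$ exceeds $u$. Put
\[
s=\lfloor1/(2u)\rfloor,\qquad k=n-s,\qquad\varphi=28nuG/R,
\]
so that $1/(4u)\le s\le1/(2u)\le n/2$. Let $Y=(A_1,\ldots,A_k)$. The other $s$ players are the spare ones.

\smallskip
\emph{Step 1: $Y$ often covers the light slots.}
Let $W'=w(A_1,\ldots,A_{k-1})$ and $G'=\E[\sqrt{W'/u}\,\mathbf 1_{W'\le u}]$. Condition on $A_1,\ldots,A_{k-1}$ with $W'\le u$, and fix an uncovered slot that attains $W'$. The $s$ schedules $A_k,\ldots,A_{n-1}$ cover this slot with probability at most $sW'\le W'/(2u)\le1/2$. If they do not, then $W=W'$. Hence
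\[
G'\le2G\qquad\text{and}\qquad\Pr(W'\le u<W)\le\E\Big[\frac{W'}{2u}\mathbf 1_{W'\le u}\Big]\le\frac{G'}2\le G.
\]
So $Y$ covers the light slots with probability at least $\Pr(W'>u)\ge R-G\ge R/2$.

\smallskip
\emph{Step 2: the cost of duplication is small.}
For $i\le k$, let $D_i$ be the set of light slots that lie in no $A_j$ with $j\le k$ and $j\ne i$. Let $a_i$ be the conditional probability, given $D_i$, that a fresh schedule contains $D_i$. Call $i$ \emph{pivotal} if $\emptyset\ne D_i\subseteq A_i$. Almost surely $0<a_i\le u$ for all pivotal $i$. Define
\[
\Phi=\sum_{i\text{ pivotal}}\ln\frac{32u}{a_i}\ \ge\ 0.
\]
We have $D_k\ne\emptyset$ exactly when $W'\le u$. In that case $a_k\le W'$, and $k$ is pivotal with conditional probability $a_k$ given $A_1,\ldots,A_{k-1}$. The function $\sqrt x\ln(32/x)$ is increasing on $(0,1]$, so $x\ln(32/x)\le3.5\sqrt x$ there. By symmetry, and reading $0\ln(1/0)$ as 0,
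\[
\E[\Phi]=k\,\E\Big[a_k\ln\frac{32u}{a_k}\,\mathbf 1_{W'\le u}\Big]\le3.5\,nu\,G'\le7nuG.
\]
Markov's inequality gives $\Pr(\Phi>\varphi)\le R/4$; if $G=0$, then $\Phi=0$ almost surely. Together with Step~1, with probability at least $R/4$ the family $Y$ covers the light slots and has $\Phi\le\varphi$. Fix such a $Y$.

\smallskip
\emph{Step 3: duplication.}
If a light slot lies in only one schedule $A_i$ of $Y$, then it belongs to $D_i$ and $i$ is pivotal. So the light slots are double-covered as soon as, for every pivotal $i$, one of $A_{k+1},\ldots,A_{k+s}$ contains $D_i$.

Let $\nu$ be an independent Poisson variable of mean $s/4$, and consider instead $A_{k+1},\ldots,A_{k+\nu}$. For each $S\subseteq[\tau]$, count the schedules among these whose intersection with $[\tau]$ is $S$. These counts are independent Poisson variables. The event that one of the schedules contains $D_i$ is increasing in the counts, and its probability is
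\[
1-e^{-sa_i/4}\ \ge\ \frac{sa_i}8\ \ge\ \frac{a_i}{32u}.
\]
By Harris's inequality, these events hold for all pivotal $i$ with probability at least $e^{-\Phi}\ge e^{-\varphi}$. Moreover,
\[
\Pr(\nu>s)\le4^{-s}\,\E[4^\nu]=(e^{3/4}/4)^s\le e^{-s/2}.
\]
So the $s$ spare schedules complete the double cover with probability at least $e^{-\varphi}-e^{-s/2}$.

Since $nu^2\le1$, we have $\varphi\le0.028/u$. Also $s/2\ge0.125/u$ and $1/u\ge10$. Therefore $e^{-s/2}\le e^{-\varphi}/2$. We conclude that $A_1,\ldots,A_n$ double-cover the light slots with probability at least $(R/8)e^{-\varphi}$.

\smallskip
\emph{Step 4: the other slots.}
If $p_t>u$, the number $X$ of schedules among $A_1,\ldots,A_n$ that contain $t$ satisfies
\[
\Pr(X\le1)\le2\,\E[2^{-X}]=2(1-p_t/2)^n\le2e^{-nu/2}.
\]
A union bound over $t\le T$ completes the proof. \qed
\end{proof}

\noindent\emph{Proof of the lower bound in Theorem~\ref{thm:tail}.}
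Take $\tau=T$ and $u=6\ln T/n$, which lies in $[1/n,1/\sqrt n]$. We have $R\ge1-\varepsilon$ and $G\le\varepsilon\le R/1000$. By Lemma~\ref{lem:repair}, the probability that nobody at all succeeds by time $T$ is at least
\[
\frac R8\,T^{-168\varepsilon/R}-2T^{-2}\ \ge\ 0.12\,T^{-170\varepsilon}-2T^{-2}\ \ge\ 0.1\,T^{-170\varepsilon}.
\]
The last step uses $170\varepsilon\le1$ and $T\ge100$. \qed

\medskip
For the expected latency we apply the lemma at many scales $u$. At each scale the protocol must give up a constant fraction of its remaining chance of locking Alice out.

\medskip
\noindent\emph{Proof of the upper bound in Theorem~\ref{thm:mean}.}
Let $L(f)\le L$, and put $\rho=\rho(f)$ and $\lambda_0=24\ln L$. We show that $\rho\le(\lambda_0/\sqrt n)^c$ with $c=1/(2002\ln4)$. This is immediate if $\lambda_0\ge\sqrt n$ or $\rho<1/L$, so assume otherwise. Take $\tau=\lfloor e^{\sqrt n/6}\rfloor$. We claim that
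\begin{equation}\label{eq:scale}
G(u)>R(u)/1000\qquad\text{whenever }\lambda_0\le nu\le\sqrt n.
\end{equation}
Suppose that this fails for some $u$. Put $\lambda=nu$ and $T=\lfloor e^{\lambda/6}\rfloor\le\tau$. Lemma~\ref{lem:repair} and~\eqref{eq:markov} give
\[
L\ \ge\ \frac\rho{16}\,e^{(1/6-0.028)\lambda}-2T^2e^{-\lambda/2}\ \ge\ \frac{e^{\lambda/8}}{16L}-2\ \ge\ \frac{L^2}{16}-2,
\]
which is false for $L\ge100$. This proves~\eqref{eq:scale}.

Now let
\[
H(u)=R(u)+G(u)=\E\big[\min\{1,\sqrt{W/u}\}\big].
\]
Then $\rho\le H(u)\le1$ for all $u>0$. In the range of~\eqref{eq:scale} we have $G(u)>H(u)/1001$, and so
\[
H(4u)\ \le\ R(u)+\tfrac12G(u)\ \le\ \big(1-\tfrac1{2002}\big)H(u).
\]
Starting from $u=\lambda_0/n$, this inequality can be applied at least $\log_4(\sqrt n/\lambda_0)$ times in succession. Hence $\rho\le\exp\big(-\log_4(\sqrt n/\lambda_0)/2002\big)=(\lambda_0/\sqrt n)^c$. \qed

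\subsection{Fast protocols with lockout}

Our building block lasts $T$ slots. In it, some randomly self-selected players act as guards and together keep every slot busy. If all players obey, one guard is likely to be the only jammer in some stretch of slots. Once she has left, the other guards leave through that stretch, and the channel is free for everybody else. If Alice is persistent, no guard can leave. The details are in Appendix~\ref{app:block}.

\begin{lemma}\label{lem:block}
Let $n$ be sufficiently large, let $T$ be an integer with $3000n\le T\le4^n$, and let $1/T\le h\le36$. There is a distribution $\mathcal B(T,h)$ of schedules $A\subseteq[T]$ with the following properties.
\begin{enumerate}
\item[(a)] $n-1$ independent schedules cover $[T]$ with probability at least $e^{-2h}$.
\item[(b)] If at most $n$ players are pending and all use $\mathcal B(T,h)$, then they all succeed within the $T$ slots, except with probability at most $2T^{-h/12}$.
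\end{enumerate}
\end{lemma}

When we run several protocols one after another, each uses fresh randomness.

\medskip
\noindent\emph{Proof of the upper bound in Theorem~\ref{thm:tail}.}
By Lemma~\ref{lem:realize} and~\eqref{eq:pi}, there is a jamming protocol with lockout probability at least $1-7/n\ge1-\varepsilon/2$. Run $\mathcal B(T,\varepsilon/4)$ and then this protocol. The result is terminating by Lemma~\ref{lem:jam}(a). Its lockout probability is at least $e^{-\varepsilon/2}(1-\varepsilon/2)\ge1-\varepsilon$, and $\Pr(F>T)\le2T^{-\varepsilon/48}$. \qed

\medskip
To control the expected latency we need a jamming scheme with few classes.

\begin{lemma}\label{lem:linear}
For every $n\ge3$ there is a jamming protocol with $2^{n-2}$ classes and lockout probability at least $1/10$. Its expected finishing time is at most $en^22^{n-2}$.
\end{lemma}

\begin{proof}
Let $Z=\mathbb F_2^{n-2}$. With probability $1/(n-1)$ a player is \emph{special} and takes $J=\{0\}$. Otherwise she draws a uniformly random $x\in Z$ and takes $J=\{z:z\cdot x=1\}$.

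Consider $n$ players. If at most one is special, then the class $0$ lies in at most one set. Otherwise at most $n-2$ players hold a vector. Any $n-3$ or fewer vectors are all orthogonal to some $z\ne0$, so some nonzero class lies in at most one set. Thus we have a jamming scheme.

The sets of $n-1$ players cover $Z$ if exactly one player is special and the vectors of the others form a basis. This has probability
\[
\Big(1-\frac1{n-1}\Big)^{n-2}\,\prod_{i=1}^{n-2}(1-2^{-i})\ \ge\ \frac{0.288}e\ >\ \frac1{10}.
\]
Now apply Lemma~\ref{lem:jam}. \qed
\end{proof}

\noindent\emph{Proof of the lower bound in Theorem~\ref{thm:mean}.}
Let $T_0=\lfloor L\rfloor-1$ and $T_{j+1}=T_j^2$, and let $b$ be the first index with $T_b\ge2^n$. Then $b\ge1$ and $T_b<4^n$. Since $2^{b-1}\log_2T_0<n$ and $\log_2T_0\ge\ln L$, we have $b\le1+\log_2(n/\ln L)$. Run
\[
\mathcal B(T_0,36),\ \mathcal B(T_1,36),\ \ldots,\ \mathcal B(T_b,36),
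\]
followed by the protocol of Lemma~\ref{lem:linear}.

Somebody is pending after block $j$ with probability at most $2T_j^{-3}$. For $j<b$ the next block lasts $T_j^2$ slots. After block $b$, the expected remaining time is at most $en^22^{n-2}\le T_b^2$, whichever players are pending. Therefore
\[
L(f)\ \le\ \E[F]\ \le\ T_0+\sum_{j=0}^b\frac2{T_j}\ \le\ T_0+1\ \le\ L.
\]
The lockout probability is at least
\[
\frac{e^{-72(b+1)}}{10}\ \ge\ \frac{e^{-144}}{10}\Big(\frac{\ln L}n\Big)^{104}.
\]
Since $\ln L/n\le\ln2<1$, this is at least $(\ln L/n)^C$ for an absolute constant $C$. \qed

\newpage
\appendix

\section{Proof of Proposition~\ref{prop:age}}\label{app:age}

Under an age-based protocol, the events $t\in A_i$ are independent over all $t$ and $i$. Fix a slot $t$. For $i\le n$, the event that $t\in A_j$ for some $j\in[n]\setminus\{i\}$ is increasing and has probability $1-(1-p_t)^{n-1}$. If all $n$ of these events hold, then $t$ is double-covered. Applying Harris's inequality in each slot and multiplying over $t\le T$ gives
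\[
\Pr(A_1,\ldots,A_n\text{ double-cover }[T])\ \ge\ \Pr(A_1,\ldots,A_{n-1}\text{ cover }[T])^n.
\]
For a terminating protocol the left-hand side tends to 0 as $T\to\infty$, so $\rho(f)=0$.

Suppose now that the obedient latency has a finite moment of order $\alpha>n$. Then the left-hand side is $O(T^{-\alpha})$. So a persistent player is still pending after slot $T$ with probability $O(T^{-\alpha/n})$. This is summable in $T$, and her expected latency is finite. \qed

\section{Proof of Lemma~\ref{lem:block}}\label{app:block}

Since $T\ge3000n$, we may assume throughout that $T$ is larger than any absolute constant. Let $N=\lfloor T^{1/5}\rfloor$, and define $q\in(0,1)$ by
\[
(1-q)^{n-1}=h/N.
\]
We have $h/N\le1/2$ and $\frac16\ln T\le\ln(N/h)\le2\ln T$. Hence
\[
1-e^{-\ln T/(6n)}\ \le\ q\ \le\ \frac{2\ln T}{n-1}.
\]
As $\ln T\le6n$, it follows that
\begin{equation}\label{eq:q}
\tfrac1{12}\ln T\ \le\ nq\ \le\ 4\ln T.
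\end{equation}

\noindent\textbf{The protocol.} Each player takes each of the \emph{keys} $1,\ldots,N$ independently with probability $q$. She is a \emph{guard} if she holds at least one key.

The first $2N^4\le T/2$ slots are divided into $N$ windows of length $2N^3$. In window $j$, the holders of key $j$ transmit in every slot. The other guards transmit with probability $N^{-2}$ in each slot, and the remaining players are quiet.

After the last window, the guards transmit in every slot up to $T$. The other players run one stage for each $r=2^{\lceil\log_2n\rceil},\ldots,4,2,1$, and are quiet afterwards. Stage $r$ lasts $\ell_r=\lceil250(r+\ln T)\rceil$ slots, in each of which they transmit with probability $1/r$. The stages fit into the block, since their total length is at most
\[
1000n+(\log_2n+2)(250\ln T+1)\ \le\ T/2.
\]

\noindent\textbf{Part (a).} Suppose that every key is held by at least one of $n-1$ players. Then their schedules cover all windows. They also cover the remaining slots, because one of these players is a guard. This event has probability $(1-h/N)^N\ge e^{-2h}$.

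\medskip
\noindent\textbf{Part (b).} Let all $n$ players draw keys, whether or not they are pending. Each key has exactly one holder with probability $nq(1-q)^{n-1}=nqh/N$, independently of the other keys. By~\eqref{eq:q}, the probability that no key has exactly one holder is at most
\[
e^{-nqh}\le T^{-h/12}.
\]
The number of guards is binomial with mean at most $nqN\le4N\ln T\le N^2/6$. By a Chernoff bound, it exceeds $N^2$ with probability at most $2^{-N^2}$.

Assume that key $j$ has exactly one holder and that there are at most $N^2$ guards. While the holder is pending, she succeeds in each slot of window $j$ with probability at least $(1-N^{-2})^{N^2-1}\ge1/e$. Once she has left, each pending guard succeeds in each slot of the window with probability at least $1/(eN^2)$. Allow $N^3$ slots for each of these two phases. Then all guards have left by the end of the window, except with probability at most $(N^2+1)e^{-N/e}$.

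Assume that they have left, and that stage $r$ starts with at most $r$ pending players, as the first stage does. While more than $r/2$ players are pending, each slot of the stage is successful with probability at least $1/(2e)$. So the probability that more than $r/2$ remain at the end is at most
\[
\Pr\big(\mathrm{Bin}(\ell_r,\tfrac1{2e})<r\big).
\]
This binomial variable has mean $\mu\ge45(r+\ln T)$, so a Chernoff bound shows that the probability is at most $e^{-\mu/8}\le T^{-5}$. If no stage fails in this way, nobody is pending after stage $r=1$.

The total probability of failure is therefore at most
\[
T^{-h/12}+2^{-N^2}+(N^2+1)e^{-N/e}+(\log_2n+2)T^{-5}\ \le\ T^{-h/12}+T^{-3}.
\]
Since $h\le36$, this is at most $2T^{-h/12}$. \qed

\end{document}
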